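# THE LIMITS OF CODE SEARCH UNDER SHARED BOTTLENECKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When coded class labels are regressed through a shared low-rank bottleneck, the output code decides which feature directions survive. A natural response is to train with many candidate codes and keep the best. We determine how much this can achieve for population squared-loss training in the spherical affine model, with a large even number $C$ of classes. The *efficiency* of a code is its accuracy gain over guessing, divided by the gain of the best projection of the same rank. At rank one, the best pool of $N$ balanced, full-span binary codes, fixed before the distribution, has worst-case efficiency

$$\Theta\Big(\max\big\{C^{-1/4},\ (\log N/C^2)^{1/6}\big\}\Big),\qquad C^3\le N\le e^{C^2}.$$

Thus $e^{\sqrt C}$ candidates improve on $C^3$ by only a constant factor, and constant efficiency requires $e^{\Omega(C^2)}$ candidates. At rank $r\ge2$, the obstruction persists for codes that keep a constant share of their spectrum outside the top $r-1$ directions, and some such condition is necessary. For these codes and every $r\le C^{1/3}$, trying all $C!$ row permutations of the best base code gives worst-case efficiency $C^{-1/6}$, up to logarithmic factors. The impossibility results hold at every code length. The matching constructions use polynomially many bits.

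## 1 INTRODUCTION

Under a rank constraint, the bits of an output code compete for a few shared feature directions. Anonymous (2027), which we call the source paper, shows that the outcome matters. Two codes with matched conventional properties can differ in risk by $3/35$ of the Bayes improvement. One-hot training can keep only an $O(C^{-1/2})$ fraction of the best rank-one improvement (its Appendix H.1). Its experiments therefore select a code from a pool of 32 row permutations of one base code. Its Appendix I.4 notes that a finite binary pool may miss a better subspace, but does not quantify the loss.

We ask: *how much of the best achievable improvement can a search over $N$ binary codes guarantee, even if it always identifies the best candidate?* Our contributions are the following.

**An obstruction for every small pool.** Given a pool, we construct one distribution that limits all its codes at once (Theorem 1). The bound holds for every selection rule and every decoder. At rank one it needs no assumption beyond those of the source paper. At higher ranks it needs a spectral condition that weakly correlated columns guarantee.

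**The exact rate at rank one.** We construct pools that match this bound within absolute constants for all $C^3\le N\le e^{C^2}$ (Theorem 2 and Corollary 3). In particular, every distribution in the model has a binary code of constant efficiency. The polynomial loss therefore comes from fixing the candidates in advance.

**The exact exponent for permutation search.** For ranks $r\le C^{1/3}$ and base codes satisfying the spectral condition, exhaustive search over row permutations has optimal worst-case efficiency $C^{-1/6}$, up to logarithmic factors. One explicit base code attains this rate (Theorem 4 and Corollary 5).

### 1.1 Related work

**Choosing output codes.** Dietterich & Bakiri (1995) favor separated rows and weakly correlated columns. Allwein et al. (2000) select among random codes by row distance. Crammer & Singer (2002) prove computational hardness for discrete code design. Evron et al. (2023) show empirically that the assignment of codewords to classes affects accuracy. These works impose no shared rank constraint. The source paper is the closest earlier work, and we know of no published bound relating pool size to retained accuracy.

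**Vector balancing and spectral selection.** Our constructions use the Gram–Schmidt walk of Bansal et al. (2018). The device of appending coordinate vectors to its input is due to Harshaw et al. (2024). Lemma 9 is a variant of the barrier argument of Batson et al. (2012), which has randomized (Srivastava & Vershynin, 2013) and stable-rank (Cohen et al., 2016) forms. Theorem 4 also uses the theorem of Marcus et al. (2015). We turn a random code into a fixed pool by the standard sampling argument, as in Newman (1991).

## 2 PROBLEM FORMULATION

**Model and codes.** We use the setting of the source paper. The input $U$ is uniform on $\sqrt d\,\mathbb S^{d-1}$, and $\Pr(Y=i\mid U)=1/C+a_i^\top U$. The signal matrix $A=[a_1,\dots,a_C]\neq0$ satisfies $A\mathbf 1=0$. It is *valid* if $\sqrt d\max_i\|a_i\|\le1/C$.

A code $M\in\{\pm1\}^{C\times n}$ is *admissible* if $M^\top\mathbf 1=0$ and $\operatorname{rank}M=C-1$. We normalize its metric as $K_M=MM^\top/n$, which has unit diagonal and trace $C$. Let $H=I-\mathbf 1\mathbf 1^\top/C$.

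**Training and risk.** We use two results of the source paper, its Proposition 1 and Theorem 2. First, rank-$r$ squared-loss training retains the span of $r$ leading eigenvectors of $AK_MA^\top$. Second, for an orthogonal projector $P$, the best classifier based on $PU$ has error

$$1-1/C-\kappa_d\,w(PA),\qquad w(PA)=\mathbb E\max_i\langle G,Pa_i\rangle .$$

Here $G$ is standard Gaussian and $\kappa_d>0$ depends only on $d$. The width $w$ is unchanged by a common translation of the columns, and it cannot decrease when the retained space grows. It obeys the standard bound

$$w(PA)\le\min\{\sqrt r,\sqrt{2\log C}\}\,\max_i\|Pa_i\|,\qquad r=\operatorname{rank}P.\tag{1}$$

**Efficiency.** If $M$ selects the projector $P$, define

$$\operatorname{eff}_r(M;A)=\frac{w(PA)}{\max_{\operatorname{rank}Q=r}w(QA)}.$$

All our bounds hold however eigenvalue ties are broken. Efficiency is invariant under scaling of $A$, so validity can always be restored by rescaling. A rank-one width equals the range of the projected columns divided by $\sqrt{2\pi}$. Hence, for the selected unit vector $v$,

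$$\operatorname{eff}_1(M;A)=\frac{\max_{i,j}\langle v,a_i-a_j\rangle}{\operatorname{diam}A},\qquad\operatorname{diam}A=\max_{i,j}\|a_i-a_j\|.\tag{2}$$

A *pool* $\mathcal M$ is a set of admissible codes. The best guarantee available from $N$ candidates at rank one is

$$\mathcal E(C,N)=\sup_{|\mathcal M|\le N}\ \inf_{d,A}\ \max_{M\in\mathcal M}\operatorname{eff}_1(M;A).$$

**Conventions.** Matrix norms are operator norms unless marked $F$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are in decreasing order. Logarithms are natural. The symbols $c,c'$ and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are positive and absolute.

## 3 SMALL POOLS MISS THE BEST SUBSPACE

Call a code *$(r,\delta)$-spread* if $\sum_{i\ge r}\lambda_i(K_M)\ge\delta C$. Every admissible code is $(1,1)$-spread. If distinct columns have inner products at most $\theta C$ in absolute value, Gershgorin's theorem gives $\|K_M\|\le\theta C+2$. The code is then $(r,1/2)$-spread whenever $(r-1)(\theta+2/C)\le1/2$.

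**Theorem 1 (Obstruction).** *Let $C\ge4$ be even, $1\le r<C$ and $0<\delta\le1$. For every pool of $N$ admissible $(r,\delta)$-spread codes, of any lengths, there is a valid $A$ with $d\le2C$, distinct columns and rank $C-1$ such that every code in the pool satisfies*

$$\operatorname{eff}_r(M;A)\lesssim\sqrt{\min\{r,\log C\}}\ \max\left\{\Big(\frac r{\delta C}\Big)^{1/4},\ \Big(\frac{\log 2N}{\delta^2C^2}\Big)^{1/6}\right\}.$$

*Proof.* See Appendix A. □

The example is a regular simplex with a short random vector appended to each vertex. A code with large eigenvalues amplifies the simplex part. A code without them is very unlikely to cancel the random part. In both cases the retained eigenvalues are large. Because all codewords have the same norm, the corresponding directions have little overlap with any single class.

The spread condition cannot simply be dropped at higher ranks. Appendix B.4 gives fewer than $C^2$ nearly degenerate codes that guarantee constant efficiency at rank two.

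## 4 THE EXACT RATE AT RANK ONE

**Theorem 2 (Matching pools).** *For all sufficiently large even $C$, the following pools of admissible codes of length $C^{O(1)}$ exist.*

*(a) A pool of at most $C^3$ codes with $\max_M\operatorname{eff}_1(M;A)\ge cC^{-1/4}$ for every $A$.*

*(b) For each real $q\in[1,\sqrt{C/2}]$, a pool of at most $\exp(c'C^2/q^3)$ codes with $\max_M\operatorname{eff}_1(M;A)\ge c/\sqrt q$ for every $A$.*

*Proof.* See Appendix C. □

The proof of (b) has two cases. If some class contrast has substantial overlap with the high-variance directions, we bias the code toward that contrast. Otherwise we cancel those directions and promote the longest contrast. Cancellation takes about $C/q$ columns, each carrying about $C/q^2$ bits of information on $A$. Their product gives the exponent $C^2/q^3$.

**Corollary 3 (Exact rate).** *For all sufficiently large even $C$ and $C^3\le N\le e^{C^2}$,*

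$$\mathcal E(C,N)\asymp\max\big\{C^{-1/4},\ (\log N/C^2)^{1/6}\big\}.$$

*Proof.* The upper bound is Theorem 1 with $r=\delta=1$. Theorem 2(a) gives the first term of the lower bound. For the second, put $q=\max\{1,(c'C^2/\log N)^{1/3}\}$. If $q\le\sqrt{C/2}$, apply Theorem 2(b). Otherwise the second term is $O(C^{-1/4})$. □

## 5 SEARCHING OVER ROW PERMUTATIONS

Row permutations preserve a code's spectrum and distance histograms, so they form a very restricted pool. For a suitable base code, this pool is nevertheless as good at rank one as any pool of size $C!$, up to logarithmic factors.

**Theorem 4 (One base code).** *For all sufficiently large even $C$, there is an explicit admissible code $M$ of length $C^{O(1)}$, with $\|K_M\|\le2C^{1/3}$, such that every $A$ has a permutation matrix $\Pi$ with*

$$\operatorname{eff}_1(\Pi M;A)\gtrsim C^{-1/6}(\log C)^{-3}.$$

*Proof.* See Appendix D. □

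**Corollary 5 (Exact exponent).** *For all sufficiently large even $C$ and $1\le r\le C^{1/3}$,*

$$C^{-1/6}(\log C)^{-7/2}\ \lesssim\ \sup_M\ \inf_{d\ge r,\,A}\ \max_\Pi\ \operatorname{eff}_r(\Pi M;A)\ \lesssim\ C^{-1/6}(\log C)^{2/3},$$

*where $M$ ranges over admissible $(r,1/2)$-spread codes.*

*Proof.* For the upper bound, apply Theorem 1 with $N\le C!$. For the lower bound, the code in Theorem 4 is $(r,1/2)$-spread by its norm bound. Its selected rank-$r$ space contains a leading eigenvector. By (1), every projected width is at most $\sqrt{2\log C}\operatorname{diam}A$. So passing from rank one to rank $r$ loses at most a factor $\sqrt{4\pi\log C}$. □

## 6 DISCUSSION AND CONCLUSION

A polynomial pool improves the rank-one guarantee from the $O(C^{-1/2})$ of one-hot training to order $C^{-1/4}$. Further enlargement gains only a constant factor until the pool has $e^{\sqrt C}$ members. There are fewer than $2^{C^2}$ codes with $C-1$ bits, so constant efficiency requires a pool whose size is a fixed power of their total number. In the worst case, a good code has to be built from the distribution.

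These are worst-case population results. Like the source paper's $3/35$ bound, they concern ratios of accuracy gains, and absolute gains in this model are small. The constants are not optimized, so the bounds make no numerical prediction for 10 or 100 classes. We leave open whether the matching constructions can use exactly $C-1$ bits, and the full dependence on $N$ for spread codes at ranks above one.

## GUIDE TO THE APPENDIX

| Question | Where to find the argument |
|---|---|
| Why does every small pool fail? | Appendix A |
| How do we certify that a code is efficient? | Appendix B |
| Which pools attain the bound? | Appendix C |
| Why does one base code suffice? | Appendix D |

We use five published results. In (F1) and (F2), $\xi$ is a uniform sign vector.

**(F1)** For symmetric $Q$, $\Pr(|\xi^\top Q\xi-\operatorname{tr}Q|>u)\le2\exp(-c\min\{u^2/\|Q\|_F^2,\ u/\|Q\|\})$ (Rudelson & Vershynin, 2013).

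**(F2)** For convex $L$-Lipschitz $f$, $\Pr(f(\xi)>\mathbb Ef+u)\le\exp(-u^2/8L^2)$ (Boucheron et al., 2013, Theorem 6.10).

**(F3)** For a standard Gaussian matrix $G$ with $k$ rows, $\mathbb E\|GQ\|\le\|Q\|_F+\sqrt k\|Q\|$ (Halko et al., 2011, Proposition 10.1). By Jensen's inequality, a uniform sign matrix obeys this bound with an extra factor $\sqrt{\pi/2}$.

**(F4)** For vectors $u_i$ of norm at most one and $x\in[-1,1]^m$, there is a random $\varepsilon\in\{\pm1\}^m$ such that $Y=\sum_i(\varepsilon_i-x_i)u_i$ is $\sqrt{40}$-subgaussian (Bansal et al., 2018). In particular, $\mathbb EYY^\top\preceq40I$.

If instead $\|u_i\|\le\beta$, apply (F4) with $x=0$ to the vectors $(u_i/\beta,e_i)/\sqrt2$. This gives random signs with

$$\mathbb E\varepsilon\varepsilon^\top\preceq80I,\qquad\mathbb E\Big(\sum_i\varepsilon_iu_i\Big)\Big(\sum_i\varepsilon_iu_i\Big)^{\!\top}\preceq80\beta^2I.\tag{3}$$

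**(F5)** If independent, finitely supported vectors satisfy $\sum_j\mathbb EY_jY_j^\top\preceq\mu I$ and $\mathbb E\|Y_j\|^2\le\tau$, then some outcome has $\|\sum_jY_jY_j^\top\|\le(\sqrt\mu+\sqrt\tau)^2$ (Marcus et al., 2015, Theorem 1.4). The published statement assumes equality in the first condition, which can be arranged by adding short deterministic vectors.

## A PROOF OF THEOREM 1

Put $T_0=\delta C$ and

$$\rho=L\max\{(r/T_0)^{1/4},\ (\log(2N)/T_0^2)^{1/6}\},$$

where $L\ge4$ is a large absolute constant. If $\rho\ge1$, the claim holds trivially with $A$ a small multiple of $H$. Otherwise let $k=\lfloor\rho^4T_0\rfloor$ and $s=\rho^{-2}$. Then

$$128r\le k\le C,\qquad ks\le T_0,\qquad kT_0/s\ge\tfrac12L^6\log2N.\tag{4}$$

**A sign matrix that no candidate cancels.** We claim that some $F\in\{\pm1\}^{k\times C}$ satisfies

$$\lambda_r(FKF^\top)\ge T_0/4\tag{5}$$

for every metric $K$ in the pool with $\lambda_r(K)<s$.

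Fix such a $K$, and obtain $K'$ by setting its top $r-1$ eigenvalues to zero. Then $\|K'\|<s$ and $T=\operatorname{tr}K'\ge T_0$. Draw $F$ uniformly and put $Z=F(K')^{1/2}$. The matrix $I_k\otimes K'$ has trace $kT$ and squared Frobenius norm at most $kTs$. So (F1) gives

$$\Pr(\|Z\|_F^2<kT/2)\le2e^{-ckT/s}.$$

Next, let $f(F)=(\sum_{i<r}\sigma_i(Z)^2)^{1/2}$. This is the maximum of $\|QZ\|_F$ over projectors $Q$ of rank $r-1$, so it is convex and $\sqrt s$-Lipschitz. By (F3) and (4),

$$\mathbb Ef\le\sqrt{\pi r/2}\,(\sqrt T+\sqrt{ks})\le\sqrt{2\pi rT}\le\sqrt{kT}/4.$$

By (F2), $\Pr(f^2>kT/4)\le e^{-kT/(128s)}$.

Outside these two events, $\sum_{i\ge r}\sigma_i(Z)^2\ge kT/4$. The sum has at most $k$ terms, so $\sigma_r(Z)^2\ge T/4$. This implies (5), because $FKF^\top\succeq ZZ^\top$. For large $L$, (4) makes the failure probability less than $1/N$. A union bound proves the claim.

**The distribution.** Up to scaling, take

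$$A=\begin{pmatrix}I_C\\ \rho F/\sqrt k\end{pmatrix}H.$$

It has distinct columns, rank $C-1$, and $d=C+k\le2C$. For any metric $K$ in the pool, $HKH=K$. Thus $\Sigma=AKA^\top$ has diagonal blocks $K$ and $\rho^2FKF^\top/k$. Either $\lambda_r(K)\ge s$ or (5) holds, so eigenvalue interlacing gives

$$\lambda_r(\Sigma)\ge\min\{s,\ \rho^2T_0/(4k)\}\ge1/(4\rho^2).$$

**The retained width.** Any selected projector satisfies $\Sigma\succeq\lambda_r(\Sigma)P$. For $i\le C$ we have $\Sigma_{ii}=K_{ii}=1$, and hence $\|P(e_i,0)\|\le2\rho$.

The columns of $A$ are a common translate of the points $(e_i,\rho Fe_i/\sqrt k)$. The second block has norm $\rho$, so each projected point has norm at most $3\rho$. By (1),

$$w(PA)\le3\rho\min\{\sqrt r,\sqrt{2\log C}\}.$$

Since $\operatorname{diam}A\ge\sqrt2$, the best rank-$r$ width is at least $1/\sqrt\pi$. Dividing proves the theorem. □

## B TOOLS FOR THE CONSTRUCTIONS

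From now on, $C$ is even and sufficiently large, and $p=C/2$. Rank-one efficiency depends only on $A^\top A$ up to scale. We may therefore assume that $A$ is *normalized*: $d=C$, $A\mathbf 1=0$ and $\operatorname{diam}A=1$. Then $\|a_i\|\le1$ and $\|A\|\le\|A\|_F\le\sqrt C$.

### B.1 Templates and their completion

For each pair of classes, fix a partition of all classes into $p$ ordered pairs that lists this pair first. Given $A$, use a partition whose first pair attains the diameter. Let $B=[b_1,\dots,b_p]$ contain the differences within the pairs. Thus $\|b_i\|\le1=\|b_1\|$.

A *template* is a matrix $X\in\{\pm1\}^{p\times t}$. It defines a balanced matrix $M_X$, in which the two classes of pair $i$ receive row $i$ of $X$ and its negative. Put

$$K_X=M_XM_X^\top/t,\qquad\Sigma_X=AK_XA^\top=BXX^\top B^\top/t.$$

A unit vector $v$ is a *near-maximizer* if $v^\top\Sigma_Xv\ge\lambda_1(\Sigma_X)-C^{-4}$. The template is *$\gamma$-good* if every near-maximizer has $\max_i|\langle v,b_i\rangle|\ge\gamma$.

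To *complete* $M_X$, repeat it $C^{10}$ times and append any admissible code with $C-1$ columns. Such a code exists because balanced sign vectors span $\mathbf 1^\perp$. The result is admissible, and its metric $K$ satisfies $\|K-K_X\|\le C^{-8}$.

**Lemma 6.** *Let $X$ be $\gamma$-good for $A$, with $\gamma\ge1/C$, and let $M$ be a completion. Then $\operatorname{eff}_1(M;A')\ge\gamma/2$ for every normalized $A'$ with $\|A'-A\|_F\le C^{-8}$.*

*Proof.* Since $\|K_X\|\le C$, we have $\|A'KA'^\top-\Sigma_X\|\le C^{-7}+2C^{3/2}C^{-8}\le3C^{-6}$. So every leading eigenvector of $A'KA'^\top$ is a near-maximizer. Each pair difference changes by at most $2C^{-8}$. Apply (2). □

### B.2 Certifying a template

**Lemma 7.** *(i) Suppose $\lambda_1(\Sigma_X)-\lambda_2(\Sigma_X)\ge1$, and the leading eigenvector $v$ has $|\langle v,b_i\rangle|\ge\gamma\ge1/C$ for some $i$. Then $X$ is $\gamma/2$-good.*

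*(ii) Suppose two templates have $\Sigma_{X_\eta}=Z_\eta Z_\eta^\top$, where $Z_\eta=Z_0+\eta b_1u^\top$, $\eta=\pm1$ and $\|u\|=1$. Let $\omega$ be a leading right singular vector of $Z_0$, and suppose $\alpha=\langle\omega,u\rangle^2\ge2C^{-4}$. Then one of the templates is $\alpha/(4\|Z_0\|+2)$-good.*

*Proof.* (i) Every near-maximizer lies within $\sqrt2C^{-2}$ of $\pm v$.

(ii) Put $\sigma=\|Z_0\|$. The average of $\|Z_\eta\omega\|^2$ over $\eta$ is $\sigma^2+\alpha$, so some $\eta$ has $\|Z_\eta\|^2\ge\sigma^2+\alpha$. For a near-maximizer $v$ of that template, let $a=|\langle v,b_1\rangle|\le1$. Then

$$\sigma^2+\alpha/2\le\|Z_\eta^\top v\|^2\le(\sigma+a)^2\le\sigma^2+(2\sigma+1)a.\qquad\square$$

For $\lambda>0$, let $P_\lambda$ be the spectral projector of $BB^\top$ for $[\lambda,\infty)$, and put $h(\lambda)=\max_i\|P_\lambda b_i\|$.

**Lemma 8.** *Suppose $h=h(\lambda)>0$ is attained by the column $b_*$. Then some $z\in[-1,1]^p$ satisfies*

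$$\langle Bz,b_*\rangle=\lambda,\qquad\|Bz\|=\lambda/h,\qquad\|z\|^2\le\lambda/h^2\le p.$$

*Proof.* Let $Q$ be the spectral projector of $B^\top B$ for $[\lambda,\infty)$. Then $BQ=P_\lambda B$ and $\lambda Q\preceq B^\top P_\lambda B$. Hence $Q_{ii}\le h^2/\lambda$, and positivity gives $|Q_{ij}|\le h^2/\lambda$ for all $i,j$.

Take $z=(\lambda/h^2)Qe_*\in[-1,1]^p$. Then $Bz=(\lambda/h^2)P_\lambda b_*$, which gives the two identities, and $\|z\|^2=(\lambda/h^2)^2Q_{**}\le\lambda/h^2$. Finally, $1\le\operatorname{tr}Q\le ph^2/\lambda$. □

### B.3 Sampling columns

**Lemma 9.** *Let $Y_1,\dots,Y_t$ be independent copies of a vector $Y$ with $W=\mathbb EYY^\top\preceq\mu I$ and $\operatorname{tr}W\le\tau$, where $\mu,\tau>0$. With probability at least $2^{-t}$,*

$$\Big\|\sum_jY_jY_j^\top\Big\|\le8\tau+8\mu t.$$

*Proof.* Let $S_j$ be the $j$th partial sum and $u_j=8\tau+8\mu j$. We maintain

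$$S_j\prec u_jI,\qquad\Phi_j:=\operatorname{tr}\big(W(u_jI-S_j)^{-1}\big)\le1/8.$$

This holds for $j=0$. Assume it at step $j$, and put $R=(u_{j+1}I-S_j)^{-1}$. Then $(u_jI-S_j)^{-1}\succeq R+8\mu R^2$. For the next sample $Y$,

$$\mathbb EY^\top RY\le1/8,\qquad\mathbb EY^\top RWRY\le\mu\operatorname{tr}(WR^2).$$

By Markov's inequality, with probability at least $1/2$ both variables are at most four times these bounds. On that event $S_{j+1}\prec u_{j+1}I$, and the Sherman–Morrison formula gives

$$\Phi_{j+1}=\operatorname{tr}(WR)+\frac{Y^\top RWRY}{1-Y^\top RY}\le\operatorname{tr}(WR)+8\mu\operatorname{tr}(WR^2)\le\Phi_j.\qquad\square$$

### B.4 Why higher ranks need a spread condition

For each pair of classes, take a balanced column that separates them and a second column obtained by exchanging their two signs. Complete this two-column matrix as in B.1.

For a pair attaining the diameter, the two-column matrix gives a covariance $\Sigma\succeq b_1b_1^\top$ of rank at most two. Completion changes it by at most $C^{-7}$. The selected rank-two projector therefore has $\|(I-P)b_1\|^2\le2C^{-7}$, so $w(PA)\ge1/(2\sqrt{2\pi})$. By (1), the best rank-two width is at most $\sqrt2$. These $\binom C2$ codes thus guarantee constant efficiency at rank two.

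## C PROOF OF THEOREM 2

### C.1 Promoting the longest contrast

Let $1\le j\le p$, $\mathcal I=\{j+1,\dots,p\}$, $\eta=\pm1$ and $X'\in\{\pm1\}^{\mathcal I\times t}$. Define the template $X(j,\eta,X')$ with $2t$ columns as follows. Row 1 is constantly $\eta$, rows $2,\dots,j$ are constantly $+1$, and the remaining rows are $[X',-X']$. Write $B_{\mathcal I}$ for the columns of $B$ indexed by $\mathcal I$.

**Lemma 10.** *For every $\nu\ge1$ there is an index $j$, depending only on $B$ and $\nu$, with the following property. If $\|B_{\mathcal I}X'\|^2/t\le\nu^2$, then $X(j,\eta,X')$ is $1/(24\nu)$-good for some $\eta$.*

*Proof.* Put $y_j=b_2+\dots+b_j$, with $y_1=0$. Take the first $j$ with $\|y_j\|\ge2\nu$, or $j=p$ if there is none. Then $\|y_j\|\le2\nu+1$. With $E=B_{\mathcal I}X'/\sqrt t$, the template has

$$\Sigma_X=(y_j+\eta b_1)(y_j+\eta b_1)^\top+EE^\top.$$

We apply Lemma 7(ii) with $Z_0=[y_j,E]$ and $u=e_1$. Here $\|Z_0\|\le4\nu$.

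If $j=p$, then $E=0$ and we may take $\alpha=1$. Otherwise $\|Z_0\|\ge2\nu$. A leading singular pair satisfies $\omega=Z_0^\top v/\|Z_0\|$, so

$$\alpha=1-\|E^\top v\|^2/\|Z_0\|^2\ge3/4.$$

In both cases $\alpha/(4\|Z_0\|+2)\ge1/(24\nu)$. □

**Proof of part (a).** Fix a Sylvester Hadamard matrix of order between $p$ and $2p$. For each of the $\binom C2$ partitions, include the completions of two kinds of template:

- the template formed by the first $p$ Hadamard rows;
- each $X(j,\eta,X')$, where $X'$ consists of the first $p-j$ Hadamard rows.

This gives at most $\binom C2(C+1)\le C^3$ codes.

If $\|B\|^2\le\sqrt p$, apply Lemma 10 with $\nu=p^{1/4}$. Otherwise use the first template, for which $\Sigma_X=BB^\top$. Every near-maximizer has $\sum_i\langle v,b_i\rangle^2\ge\sqrt p/4$, so this template is $p^{-1/4}/2$-good. Lemma 6 completes the proof. □

For part (b), fix $q\in[1,\sqrt p]$, and put $\lambda=360q$ and $h=h(\lambda)$.

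### C.2 Cancelling the high-variance directions

**Lemma 11.** *Suppose $h\le q^{-1/2}$, and let $t=\lceil p/q\rceil$. For every $\mathcal I\subseteq\{1,\dots,p\}$, a uniform $X'\in\{\pm1\}^{\mathcal I\times t}$ satisfies $\|B_{\mathcal I}X'\|^2/t=O(q)$ with probability at least $\exp(-O(p^2/q^3))$.*

*Proof.* Assume $\mathcal I\ne\emptyset$. Write $b_i'=P_\lambda b_i$ and $b_i''=b_i-b_i'$, and use primes in the same way for other vectors. Then $\|b_i'\|^2\le1/q$ and $\sum_ib_i''b_i''^\top\preceq\lambda I$. Split $\mathcal I$ into $k\le2p/q^2$ groups of size at most $2q^2$. We generate one column in two stages.

First, independently in each group $J$, draw uniform signs $\xi_i$ conditioned on the sum $g_J=\sum_{i\in J}\xi_ib_i$ having $\|g_J'\|^2\le4q$. By Markov's inequality, this event has probability at least $1/2$. Conditioning at most doubles nonnegative expectations, so

$$\sum_J\mathbb Eg_J''g_J''^\top\preceq2\lambda I,\qquad\sum_J\mathbb E\|g_J\|^2\le2p.$$

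Second, given $\xi$, apply (3) to the vectors $g_J'$ to obtain signs $\varepsilon_J$. The column is $x_i=\varepsilon_J\xi_i$ for $i\in J$.

The vector $Y=B_{\mathcal I}x=\sum_J\varepsilon_Jg_J$ satisfies

$$\mathbb EY'Y'^\top\preceq320qI,\qquad\mathbb EY''Y''^\top\preceq160\lambda I,\qquad\mathbb E\|Y\|^2\le160p.$$

Thus $\mathbb EYY^\top\preceq O(q)I$. By Lemma 9, $t$ independent such columns satisfy the required bound with probability at least $2^{-t}$.

It remains to compare with uniform columns. Each value of $\xi$ has probability at most $2^k2^{-|\mathcal I|}$, and each $x$ can arise from at most $2^k$ values of $\xi$. So the law of $x$ has density at most $4^k$ relative to the uniform law. The uniform success probability is at least $2^{-t}4^{-kt}$, and $kt\le4p^2/q^3$. □

### C.3 Using the high-variance directions

**Lemma 12.** *Suppose $h>q^{-1/2}$, and let $t=\lceil p/q^3\rceil$. A uniform template with $t$ columns is $1/(8\sqrt q)$-good with probability at least $\exp(-O(p^2/q^3))$.*

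*Proof.* Take $z$ and $b_*$ from Lemma 8. Then $\|Bz\|\le\lambda\sqrt q$ and $\|z\|^2\le\lambda q$.

*Case $q^3>p$.* Here $t=1$. Put $x=\sqrt{p/q}\,z/\lambda$, which lies in $[-1,1]^p$. Then

$$\langle Bx,b_*\rangle=\sqrt{p/q},\qquad\|Bx\|\le\sqrt p,\qquad\|x\|^2\le p/q.$$

Draw independent signs $\varepsilon_i$ with means $x_i$, and let $y=B\varepsilon$. We have $\mathbb E\|y\|^2\le2p$. Hence $\zeta=\langle y,b_*\rangle-\|y\|/(3\sqrt q)$ has mean at least $\frac12\sqrt{p/q}\ge2$. Since $\zeta\le p$, it follows that $\Pr(\zeta\ge1)\ge1/p$.

On that event, $\|y\|\ge1$ and $\langle y,b_*\rangle/\|y\|\ge1/(3\sqrt q)$. So Lemma 7(i) applies to the one-column template $\varepsilon$.

The density of $\varepsilon$ relative to the uniform law has second moment $\prod_i(1+x_i^2)\le e^{p/q}$. By Cauchy–Schwarz, the event has uniform probability at least $p^{-2}e^{-p/q}$. This suffices because $\sqrt p\le p/q\le p^2/q^3$.

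*Case $q^3\le p$.* There are at most $2^{2p^2/q^3}$ templates with $t$ columns, so it is enough to find one good template.

Put $T=\lambda\sqrt q$. Replace the coordinates of $z$, one at a time, by $\operatorname{sign}\langle b_i,b_*\rangle$, with $\operatorname{sign}0=1$. Each replacement moves the image under $B$ by at most 2 and does not decrease its inner product with $b_*$. Stop when the image has norm at least $T$, or when all coordinates have been replaced. The resulting $x$ and $y=Bx$ satisfy

$$\langle y,b_*\rangle\ge\lambda,\qquad\|y\|\le2T.$$

If all coordinates were replaced, use $t$ copies of $x$ and apply Lemma 7(i).

Otherwise $\|y\|\ge T$. Apply (F4) at $x$, and put $\xi=B(\varepsilon-x)$. Then $\mathbb E\xi\xi^\top\preceq40I$, and $\xi$ lies in a space of dimension at most $p$. The vector $Y=(\xi,\ q^{3/2}\langle\xi,b_*\rangle)$ therefore meets the hypotheses of Lemma 9 with $\mu=80q^3$ and $\tau=80p$. That lemma supplies a template $X$ with

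$$BX/\sqrt t=yu^\top+E,\qquad u=\mathbf 1/\sqrt t,$$

$$\|E\|\le36q^{3/2}\le\|y\|/10,\qquad\|E^\top b_*\|\le36\le\lambda/10.$$

The top two singular values satisfy $0.9\|y\|\le\sigma_1\le1.1\|y\|$ and $\sigma_2\le0.1\|y\|$, so the eigengap exceeds one. A leading singular pair satisfies $\sigma_1v=\langle u,\omega\rangle y+E\omega$. This forces $|\langle u,\omega\rangle|\ge0.8$, and hence

$$|\langle v,b_*\rangle|\ge\frac{0.8\lambda-0.1\lambda}{2.2T}\ge\frac1{4\sqrt q}.$$

Apply Lemma 7(i). □

### C.4 Proof of part (b)

Generate a random code as follows. Choose one of the $\binom C2$ partitions uniformly. With probability $1/2$, take $X(j,\eta,X')$ with uniform $j$, uniform $\eta$, and uniform $X'$ having $\lceil p/q\rceil$ columns. Otherwise take a uniform template with $\lceil p/q^3\rceil$ columns. Then complete the result.

This distribution does not depend on $A$. Fix a normalized $A$. Apply Lemmas 10 and 11 if $h\le q^{-1/2}$, and Lemma 12 otherwise. The chosen partition starts with a diameter and the template is $c/\sqrt q$-good with probability at least

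$$\pi_0=C^{-O(1)}\exp(-O(p^2/q^3)).$$

The normalized matrices have a $C^{-8}$-net $\mathcal N$ in Frobenius norm with $\log|\mathcal N|=O(C^2\log C)$. Draw $\lceil(1+\log|\mathcal N|)/\pi_0\rceil$ codes independently. By a union bound, with positive probability every net point has a good template among them. Lemma 6 extends the guarantee to every normalized $A$. Since $p^2/q^3\ge\sqrt p$, the pool has size $\exp(O(C^2/q^3))$. □

## D PROOF OF THEOREM 4

Put $q=\lceil p^{1/3}\rceil$, $s=\lfloor(p-1)/q\rfloor\le q^2$ and $\Lambda=\log C$.

### D.1 The base code

Let $g$ be minimal with $4^g>s$. Let $R_0,R_1,\dots$ be the rows of the Hadamard matrix $(\mathbf 1_4\mathbf 1_4^\top-2I_4)^{\otimes g}$ in lexicographic order. The rows of the $4\times4$ factor sum to $2\cdot\mathbf 1_4$. Therefore $f_\ell=2^{-\ell}\sum_{j<4^\ell}R_j$ is a sign vector for $0\le\ell\le g$.

The template has one special row, the concatenation $(f_0,\dots,f_g)$. Its other $p-1$ rows form blocks $1,\dots,s$ of size $q$, and a block $0$ of size less than $q$. Each row in block $j$ consists of $g+1$ copies of $R_j$.

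Let $u$ and $u_j$ be the special row and the row of block $j$, scaled to unit length. The $u_j$ are orthonormal, and

$$\langle u,u_j\rangle=\frac1{g+1}\sum_{\ell\le g:\ 4^\ell>j}2^{-\ell}\ \ge\ \frac1{2(g+1)\sqrt{j+1}}.\tag{6}$$

Let $M$ be a completion of this template. Then $\|K_M\|\le2q+3\le2C^{1/3}$.

Row permutations let us choose the pairing of classes, assign pairs $2,\dots,p$ to blocks, and orient each pair. They therefore realize $\Sigma_X=ZZ^\top$ for every matrix

$$Z=\eta b_1u^\top+\sum_{j=0}^sY_ju_j^\top,\qquad Y_j=\sum_{i\in\text{block }j}\varepsilon_ib_i,$$

with arbitrary signs $\eta,\varepsilon_i$. By Lemma 6, it suffices to make one such template $c/(\sqrt q\Lambda^3)$-good.

### D.2 Balancing within groups

Let $\lambda$ be the largest eigenvalue of $BB^\top$ with $h(\lambda)>q^{-1/2}$. It exists because $h=1$ at the smallest positive eigenvalue. Write $b_i=b_i'+b_i''$, where $b_i'$ is now the projection onto eigenvalues strictly above $\lambda$. By maximality,

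$$\|b_i\|\le1,\qquad\|b_i'\|\le q^{-1/2},\qquad\sum_ib_i''b_i''^\top\preceq\lambda I.\tag{7}$$

**Lemma 13.** *Suppose vectors satisfying (7) are divided into at most $2q^2$ groups of size at most $k$. They can be signed so that the matrix of group sums has squared norm $O(q+\lambda+k)$.*

*Proof.* Apply (3) to the primed vectors independently in each group. The signed group sums satisfy $\sum_j\mathbb EY_jY_j^\top\preceq160(2q+\lambda)I$ and $\mathbb E\|Y_j\|^2\le80k$. Apply (F5). □

### D.3 The case $\lambda\le q\Lambda^2$

Assign the pairs to blocks arbitrarily. Lemma 13 gives signs for which $Z_0=\sum_jY_ju_j^\top$ has norm $O(\sqrt q\Lambda)$. Let $\omega=\sum_j\omega_ju_j$ be a leading right singular vector.

Reversing whole blocks and permuting blocks $1,\dots,s$ preserves $\|Z_0\|$. We may thus arrange that all $\omega_j\ge0$ and $\omega_1\ge\dots\ge\omega_s$. Then $\omega_j\le\sqrt{2/(j+1)}$ for every $j\ge0$. By (6),

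$$\langle\omega,u\rangle\ge\frac{\sum_j\omega_j^2}{2\sqrt2\,(g+1)}\gtrsim\frac1\Lambda.$$

Lemma 7(ii) now gives a $c/(\sqrt q\Lambda^3)$-good template.

### D.4 The case $\lambda>q\Lambda^2$

Take $h=h(\lambda)$, $z$ and $b_*$ from Lemma 8. Put $n_0=\sqrt{p\lambda}/h$. Then $\|z\|_1\le n_0\le p$, and $n_0\ge4q$ for large $C$. Choose a power of two $m$ with $n_0/4<mq\le n_0/2$. In particular, $m\le s$.

We will fill $m$ blocks with nearly equal sums that overlap $b_*$.

**Selecting and signing $mq$ pairs.** For $i\ge2$, independently draw $\varepsilon_i\in\{0,\operatorname{sign}z_i\}$ with mean $z_i/32$. With probability at least $7/8$, at most $mq$ entries are nonzero. In that event, give fresh uniform signs to further indices $i\ge2$ until exactly $mq$ are nonzero.

The final entries are uncorrelated and still have means $z_i/32$. Their variances are at most one and sum to at most $2mq$. Let $S=\sum_{i\ge2}\varepsilon_ib_i$. Then $\|\mathbb ES-Bz/32\|\le1$, and (7) gives

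$$\mathbb E\|S-\mathbb ES\|^2\le2mq,\qquad\operatorname{Var}\langle S,b_*\rangle\le4m/q+2\lambda=O(\lambda).$$

The second bound uses $\langle b_i,b_*\rangle^2\le2q^{-2}+2\langle b_i'',b_*''\rangle^2$.

By Chebyshev's inequality, some outcome has exactly $mq$ nonzero entries, $\|S-\mathbb ES\|=O(\sqrt{mq})$, and $|\langle S-\mathbb ES,b_*\rangle|=O(\sqrt\lambda)$. Since $p\le q^3$,

$$\frac{mq}{(\lambda/h)^2}\le\frac{h\sqrt p}{\lambda^{3/2}}\le\Lambda^{-3}.$$

Both deviations are therefore of lower order than the means, and

$$\|S\|\asymp\lambda/h,\qquad\langle S,b_*\rangle\asymp\lambda.\tag{8}$$

**Distributing them evenly.** Split the $mq$ signed vectors into blocks $1,\dots,m$ by repeated halving. At level $\ell$ there are $2^\ell$ groups of size $mq/2^\ell$. Pair the vectors within each group. Their half-differences satisfy (7), so Lemma 13 applies. Use its signs to decide which member of each pair enters the left half.

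The matrix $\Delta_\ell$ of left-minus-right sums then has $\|\Delta_\ell\|^2\lesssim\lambda+mq/2^\ell$. In the orthonormal Haar basis of $\mathbb R^m$, the level-$\ell$ coefficients of $[Y_1,\dots,Y_m]$ are $\sqrt{2^\ell/m}\,\Delta_\ell$. Hence

$$\Big\|[Y_1,\dots,Y_m]-\frac{S\mathbf 1^\top}m\Big\|^2\le\sum_{\ell<\log_2m}\frac{2^\ell}m\|\Delta_\ell\|^2\lesssim\lambda+q\Lambda\lesssim\lambda.$$

Assign the unselected pairs to the remaining blocks, and sign them by Lemma 13. Their matrix of block sums also has squared norm $O(\lambda)$. Take $\eta=1$.

**The selected direction.** Put $\bar u=m^{-1/2}\sum_{j=1}^mu_j$, $y=Z\bar u$ and $E=Z(I-\bar u\bar u^\top)$. Then

$$\Sigma_X=yy^\top+EE^\top,\qquad\|E\|^2\lesssim\lambda,\qquad\|y-S/\sqrt m\|\le1.$$

By (8) and the choice of $m$,

$$\frac{\|S\|^2}m\asymp\frac{\lambda^{3/2}q}{h\sqrt p}\ge\frac{\lambda\Lambda}h.$$

Also $\langle S,b_*\rangle/\sqrt m\gtrsim\sqrt{\lambda\Lambda h}\ge q^{1/4}$, so the error of norm one in $y$ is negligible. Thus

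$$\|y\|^2\gtrsim\lambda\Lambda/h,\qquad\langle y,b_*\rangle\gtrsim h\|y\|.$$

The eigengap is at least $\|y\|^2-\|E\|^2\ge1$. The leading unit eigenvector satisfies $\lambda_1(\Sigma_X)v=\langle y,v\rangle y+EE^\top v$. Its component orthogonal to $y$ therefore has norm at most $\|E\|^2/\|y\|^2=O(h/\Lambda)$. For large $C$, it follows that

$$|\langle v,b_*\rangle|\gtrsim h>q^{-1/2}.$$

By Lemma 7(i), the template is $c/\sqrt q$-good. Since $q\asymp C^{1/3}$, the two cases prove Theorem 4. □
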